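# Online learning of quantum channels under repeated use

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all experiments that use an unknown quantum channel once can be predicted online with few mistakes. We ask whether the same holds for experiments that use it several times. We show that it does not, and we determine the worst-case cost. Fix the number of uses and the accuracy, and let $M$ be the one-use mistake bound of a class of $n$-qubit channels at a suitable constant accuracy. Tests that pass $q$ qubits and arbitrary classical data between uses can be predicted with $O(M(2^q+\min\{M,n\}))$ mistakes, and this is optimal up to a constant factor. Thus, classical stochastic channels lose at most quadratically, whatever their alphabets. Quantum channels admit no such dimension-free bound: there are classes of two-outcome measurements with one-use regret $O(\sqrt T)$, independently of $n$, for which two parallel uses force $2^{n/3}-1$ mistakes. Moreover, for every $k$ there is a class of unitaries for which all adaptive $k$-use tests can be predicted with $O(kn)$ mistakes, while applying the unitary $k+1$ times in a row forces $\Omega(2^n/k^3)$ mistakes.

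## 1 Introduction

Predicting how a quantum device responds to an experiment can be much easier than describing the device. Online learning [5] makes this precise without any assumption on how the experiments are chosen. An $n$-qubit state has exponentially many parameters, but its response to adversarially chosen measurements can be predicted with $O(n)$ mistakes [2]. Raza, Caro, Eisert and Khatri [1] extended this theory to quantum processes. They showed that general channels force exponentially many mistakes. In contrast, circuits with $G$ gates require $O(G\log(Gn))$ mistakes, and mixtures of $K$ known channels require $O(\log K)$.

A device, however, is rarely used only once per experiment. Gates are iterated, outputs are fed back as inputs, and copies are run side by side on entangled states. Ref. [1] considers such adaptive tests for mixtures of known channels. There, $k$ uses cost a factor of $k$, because $\mathcal N^{\otimes k}$ is a mixture of $K^k$ known channels. This argument relies on a description of the class. In this work, we ask whether learnability alone suffices:

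*If a class of channels is online learnable from tests that use the channel once, how many mistakes can be forced by tests that use it several times?*

To our knowledge, this question has not been considered before. The answer is governed by the quantum memory that connects the uses.

### 1.1 Statement of the problem

A *$k$-use test* $x$ is a quantum circuit with $k$ slots for an unknown channel $\mathcal N$, followed by a two-outcome measurement. We write $f_{\mathcal N}(x)$ for its passing probability.

Fix a class $\mathsf C$ of channels, a set $\mathsf X$ of tests, and an accuracy $\varepsilon\in(0,1/2)$. In round $t$, an adversary presents $x_t\in\mathsf X$, the learner predicts $y_t\in[0,1]$, and the adversary returns $b_t\in[0,1]$. As in Ref. [1], the feedback must be *realizable*: some $\mathcal N\in\mathsf C$ satisfies $|b_t-f_{\mathcal N}(x_t)|\le\varepsilon/3$ for all $t$. Round $t$ is a *mistake* if $|y_t-b_t|>\varepsilon$.

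Let $\mathrm M(\mathsf C,\mathsf X,\varepsilon)$ be the smallest worst-case number of mistakes of a deterministic learner. We do not require the learner to be proper or computationally efficient. We write $\mathrm M_k(\mathsf C,\varepsilon)$ when $\mathsf X$ consists of all $k$-use tests. We write $\mathrm M_{k,q}(\mathsf C,\varepsilon)$ when the tests keep only $q$ qubits between uses, along with unlimited classical data (see Section 2.1). Our task is to bound these quantities in terms of $\mathrm M_1$.

### 1.2 Overview of the main results

In the informal statements below, the accuracy is constant. Table 1 summarizes our results.

| Passed between uses | Worst-case mistake bound | Reference |
|---|---|---|
| Classical data | $\Theta(M\min\{M,n\})$ | Theorems 9 and 16 |
| Classical data and $q$ qubits | $\Theta(M(2^q+\min\{M,n\}))$ | Theorems 9 and 16 |
| Anything | No bound in terms of $M$ alone | Theorem 14 |

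**Table 1: The cost of repeated use.** The classes act on $n$ qubits and have one-use mistake bound $O(M)$. The number $k\ge2$ of uses is fixed, and the first two lower bounds assume $n\ge2q+2\log M+O(1)$.

First, we give an upper bound that holds for every class.

**Theorem 1 (Tests with bounded quantum memory, informal).** If a class of $n$-qubit channels has one-use mistake bound $M$, then $k$-use tests with $q$ qubits of memory can be predicted with $O_k(M(2^q+\min\{M,n\}))$ mistakes.

Quantum memory does not help in testing a classical channel. Hence, classical stochastic channels satisfy $\mathrm M_k=O_k(M^2)$, with no dependence on the alphabets. Second, we show that every term in Theorem 1 is needed.

**Theorem 2 (Optimality, informal).** Theorem 1 is tight up to a constant factor, jointly in $M$, $q$ and $n$, already for two uses. For $q=0$, it is attained by classical channels.

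Third, the dependence on the dimension remains even if the class is easy at all accuracies, and in the regret model.

**Theorem 3 (No dimension-free bound, informal).** There are classes of two-outcome measurements on $n$ qubits with one-use regret $O(\sqrt T)$ over $T$ rounds, independently of $n$, for which two parallel uses force $2^{n/3}-1$ mistakes.

### 1.3 Extensions of our results

One might hope that learnability from two uses, or from some other fixed number, implies learnability from more. This fails at every level, even for unitary channels.

**Theorem 4 (One more use, informal).** For every $k$, there is a class of $n$-qubit unitaries with $\mathrm M_k=O(kn)$ and $\mathrm M_{k+1}=\Omega(2^n/k^3)$.

The hard tests prepare a basis state, apply the unitary $k+1$ times, and measure in the computational basis. Thus, $k$ steps of an evolution can be easy to predict under arbitrary interventions, while $k+1$ undisturbed steps are exponentially hard. For fixed $k$, the lower bound is within a factor $O(n)$ of the largest that Theorem 1 permits for such tests. Remark 19 gives similar separations for products of two unitary classes and for channels with classical inputs.

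### 1.4 Related work

**Online learning of quantum objects.** Refs. [1–3] give regret and mistake bounds for particular families of states, channels and combs. Wang [4] determined the mistake bound for $K$-step processes with fixed interface and memory dimensions. At fixed accuracy, it is $\Theta(K\log K)$ for quantum processes and $\Theta(K)$ for classical ones. The memory restricted there belongs to the process. Here, it belongs to the test, the class is arbitrary, and the gap between classical and quantum classes is exponential.

**Closure properties of online learning.** A Boolean combination of $k$ binary classes with mistake bound $M$ has mistake bound $O(Mk\log k)$ [6, 8]; see also Ref. [7]. Closure results are also known for Lipschitz combinations [9], averages [10], and iterated next-token generators [11]. In our setting, the intermediate object is a distribution on an arbitrarily large set, or a quantum state, and a one-use learner only predicts individual linear functionals of it.

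**Multi-copy hierarchies.** Refs. [12–15] show that joint access to more copies of a state or channel can reduce sample complexity exponentially. In those works, the copies are a resource for the learner. In ours, they belong to the experiment that must be predicted, and they make learning harder.

**Hiding classical information.** Our quantum examples draw on the random constructions for locking and data hiding of Hayden, Leung, Shor and Winter [16]. They are closest to the hiding fingerprints of Gavinsky and Ito [17], which permit equality tests while having little accessible information. We need a guarantee against an unlimited adaptive sequence of tests, each of which reveals a passing probability.

### 1.5 Techniques and proof overview

**Guessing a one-use counterexample.** We turn one-use predictions into a $k$-use prediction by backward induction. A telescoping argument, as in the performance difference lemma of reinforcement learning [18], traces any large error to a single step. That step is specified by a memory state and a classical history. The learner guesses both, using the weighted copies technique of Auer and Long [6]. Naming the state takes $O(2^q)$ bits. The history can be arbitrarily long, but we show that the one-use mistake bound itself supplies a good prior for it.

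**Hiding a string behind a key.** In each lower bound, the channel stores a string $z$ together with a key drawn independently for each $z$. A short test gives almost the same value on all but a few channels, so one mistake eliminates almost the entire class. A longer test makes the key cancel against itself and reads any bit of $z$. Concentration of measure allows $2^{\Omega(2^q)}$ such keys on $q$ qubits.

### 1.6 Directions for future work

Our bounds are tight for fixed $k$ and $\varepsilon$. We have not determined the optimal dependence on these two parameters. Our examples are probabilistic, and explicit constructions with the same parameters would be of interest. Finally, our results leave open how $\mathrm M_k$ grows with $k$ for the class of all $n$-qubit channels.

## 2 Preliminaries

Logarithms are to base two. A channel is *on at most $n$ qubits*, $n\ge1$, if its input $A$ and output $B$ have dimension at most $2^n$. For a class $\{\mathcal N_z\}_z$, we abbreviate $f_{\mathcal N_z}$ to $f_z$.

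### 2.1 Basics of quantum information

An *effect* is an operator $0\le E\le\mathbb 1$. A one-use test consists of a state $\rho_{RA}$ and an effect $E_{RB}$, and passes with probability $\mathrm{Tr}[E(\mathrm{id}\otimes\mathcal N)(\rho)]$. For a $k$-use test,

$$f_{\mathcal N}(x)=\mathrm{Tr}[E_x\,C(\mathcal N)^{\otimes k}],\qquad |f_{\mathcal N}(x)-f_{\mathcal N'}(x)|\le\tfrac k2\|\mathcal N-\mathcal N'\|_\diamond .\tag{1}$$

Here, $C(\mathcal N)$ is the Choi matrix, and the Hermitian operators $E_x$ form a bounded set [19]. The inequality follows by replacing one use at a time.

A *$k$-use test with $q$ qubits of memory* has a register $Q$ of dimension $2^q$ in a fixed initial state. Each of its $k$ steps applies a channel $Q\to RA$, then $\mathcal N$, and then an instrument $RB\to Q$ with finitely many outcomes. The system $R$ has arbitrary finite dimension. The tester's operations may depend on the *history* of earlier outcomes, and the complete history decides whether the test passes.

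A channel is *classical* if it measures in the computational basis and outputs a random basis state. For such channels, every $k$-use test is equivalent to one with $q=0$. Indeed, the tester can record all input and output symbols without changing the passing probability. Given this record, its remaining state does not depend on the channel and can be prepared afresh.

We use standard facts about nets [20, Chapter 4]. The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. A real matrix satisfies $\|W\|\le2\max_{u,v}\langle u,Wv\rangle$, with $u,v$ in such a net. Likewise, the unit sphere of $\mathbb C^d$ has a net $\Psi$ with $|\Psi|\le9^{2d}$ such that

$$\|H\|\le2\max_{\psi\in\Psi}|\langle\psi|H|\psi\rangle|\quad\text{for all Hermitian }H.\tag{2}$$

### 2.2 Basics of online learning

A class *shatters* tests $x_1,\dots,x_\kappa$ if, for every $z\in\{0,1\}^\kappa$, some member satisfies $f_{\mathcal N}(x_i)=z_i$ for all $i$.

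**Lemma 5 (Elementary bounds).**

(a) $\mathrm M(\mathsf C,\mathsf X,\varepsilon)\le\log|\mathsf C|$.

(b) Suppose that for every $x\in\mathsf X$ there is $c(x)\in[0,1]$ such that $|f_{\mathcal N}(x)-c(x)|>2\varepsilon/3$ for at most $s$ channels, where $s\ge1$. Then $\mathrm M(\mathsf C,\mathsf X,\varepsilon)\le1+\log s$.

(c) $\mathrm M(\mathsf C,\mathsf X\cup\mathsf X',\varepsilon)\le\mathrm M(\mathsf C,\mathsf X,\varepsilon)+\mathrm M(\mathsf C,\mathsf X',\varepsilon)$.

(d) If $\mathsf C$ shatters $\kappa$ tests in $\mathsf X$, then $\mathrm M(\mathsf C,\mathsf X,\varepsilon)\ge\kappa$ for all $\varepsilon<1/2$.

*Proof.* For (a), predict a median over the channels consistent with the feedback. Each mistake eliminates at least half of them. For (b), predict $c(x)$ until the first mistake. At most $s$ consistent channels then remain, and (a) applies. For (c), run two learners separately. For (d), present the shattered tests and answer each with a bit at distance at least $1/2$ from the prediction. ∎

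The adversary in (d) gives exact feedback. By choosing $z$ uniformly in advance, it also forces $\kappa/2$ expected mistakes from a randomized learner.

Now fix *base tests* $\mathsf X_0$ and an accuracy $\gamma\in(0,1/2)$ with $M=\mathrm M(\mathsf C,\mathsf X_0,\gamma)<\infty$. The *rank* of a nonempty subclass $\mathsf V\subseteq\mathsf C$ is

$$r(\mathsf V)=\mathrm M(\mathsf V,\mathsf X_0,\gamma)\in\{0,\dots,M\}.$$

Fix an optimal learner for each $\mathsf V$, and let $y_0(\mathsf V,x)$ be its first prediction on $x\in\mathsf X_0$. Let $\Gamma\subset[0,1]$ be a grid with $|\Gamma|\le2/\gamma$ that has a point within $\gamma/3$ of every number in $[0,1]$. Finally, set

$$\mathsf V[x,b]=\{\mathcal N\in\mathsf V:|f_{\mathcal N}(x)-b|\le\gamma/3\}.$$

**Lemma 6 (Errors reduce the rank).** Let $\mathcal N\in\mathsf V$ and $x\in\mathsf X_0$ satisfy $|f_{\mathcal N}(x)-y_0(\mathsf V,x)|>2\gamma$. Then some $b\in\Gamma$ has $\mathcal N\in\mathsf V[x,b]$ and $r(\mathsf V[x,b])<r(\mathsf V)$.

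*Proof.* Choose $b$ within $\gamma/3$ of $f_{\mathcal N}(x)$. The optimal learner for $\mathsf V$ makes a mistake on the first round $(x,b)$. Its continuation is a learner for $\mathsf V[x,b]$ with at most $r(\mathsf V)-1$ mistakes. ∎

### 2.3 Multiplicative weights over subclasses

The next lemma is a form of the weighted copies argument of Ref. [6].

**Lemma 7 (Learning by guessing).** Let $\mathsf X$ be a set of tests and let $\beta\in(0,1]$. Suppose that for every nonempty $\mathsf V\subseteq\mathsf C$ and $x\in\mathsf X$, there are a number $y(\mathsf V,x)\in[0,1]$ and a finitely supported random subset $\mathsf V'\subseteq\mathsf V$ with the following property. Every $\mathcal N\in\mathsf V$ with $|f_{\mathcal N}(x)-y(\mathsf V,x)|>2\varepsilon/3$ satisfies

$$\Pr[\mathcal N\in\mathsf V'\text{ and }r(\mathsf V')<r(\mathsf V)]\ge\beta .$$

Then $\mathrm M(\mathsf C,\mathsf X,\varepsilon)\le3M\log(2/\beta)$.

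*Proof.* The learner keeps a finite list of weighted subclasses, starting with $\mathsf C$ at weight $1$. It predicts a weighted median $y$ of the values $y(\mathsf V,x)$.

Consider a mistake with $b>y$; the other case is symmetric. The learner replaces each entry $\mathsf V$ having $y(\mathsf V,x)\le y$ by the nonempty values of $\mathsf V'$. If $\mathsf V$ had weight $w$, a value of probability $p$ receives weight $wp/2$. The replaced entries held at least half of the weight. After $t$ mistakes, the total weight is therefore at most $(3/4)^t$.

Let $\mathcal N$ realize the feedback, and consider the sum of $w(\mathsf V)(\beta/2)^{r(\mathsf V)}$ over entries containing $\mathcal N$. A replaced entry containing $\mathcal N$ has error greater than $2\varepsilon/3$. It thus passes at least a fraction $\beta/2$ of its weight to entries of smaller rank that contain $\mathcal N$. Hence, the sum never decreases. It starts at $(\beta/2)^M$ and is at most the total weight. So $(\beta/2)^M\le(3/4)^t$, which gives the claim. ∎

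## 3 Online learning upper bounds

### 3.1 Reference distributions from mistake bounds

We first show that a mistake bound provides a prior for the outcomes of any one-use experiment, however many outcomes it has. This is a quantitative analogue of the existence of control measures [21]. We keep the notation of Section 2.2.

**Lemma 8 (Reference distribution).** Let $(p_{\mathcal N})_{\mathcal N\in\mathsf C}$ be distributions on a finite set $\Omega$. Suppose that for each $S\subseteq\Omega$, some base test has passing probability $p_{\mathcal N}(S)$ for all $\mathcal N$. Let $N=2(2|\Gamma|)^M$ and $\eta=\gamma/N^2$. Then there is a distribution $\mu$ on $\Omega$ such that

$$\mu(S)\le\eta\quad\Longrightarrow\quad p_{\mathcal N}(S)\le6\gamma\ \text{ for all }\mathcal N\in\mathsf C .$$

*Proof.* Suppose that no such $\mu$ exists. Choose $\mathcal N_1$ arbitrarily, and write $p_i=p_{\mathcal N_i}$. For $i=2,\dots,N$, apply the supposition to the average of $p_1,\dots,p_{i-1}$. This gives $\mathcal N_i$ and $S_i$ with $p_i(S_i)>6\gamma$ and $p_j(S_i)\le N\eta$ for $j<i$. The sets $Z_i=S_i\cup\dots\cup S_N$ then satisfy

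$$p_j(Z_i)\le\gamma\ \ (j<i),\qquad p_j(Z_i)>6\gamma\ \ (j\ge i).\tag{3}$$

We show by induction on $t$ that a subclass $\mathsf V$ of rank at most $t$ contains $\mathcal N_j$ for fewer than $2(2|\Gamma|)^t$ indices $j$. Otherwise, there is an $i$ such that at least $(2|\Gamma|)^t$ of these indices are less than $i$, and at least as many are $i$ or greater. By (3), the prediction $y_0$ of $\mathsf V$ on the test for $Z_i$ has error greater than $2\gamma$ throughout one of the two groups.

By Lemma 6 and the pigeonhole principle, a subclass of smaller rank contains $\mathcal N_j$ for at least $(2|\Gamma|)^t/|\Gamma|$ indices. For $t=0$, this is impossible because ranks are nonnegative. For $t\ge1$, it contradicts the induction hypothesis.

Taking $\mathsf V=\mathsf C$ and $t=M$ now contradicts the choice of $N$. ∎

### 3.2 Mistake bound for tests with bounded quantum memory

**Theorem 9 (Mistake bound under repeated use).** Let $\mathsf C$ be a class of channels on at most $n$ qubits. Let $k\ge1$, $q\ge0$ and $\varepsilon\in(0,1/2)$, and set $M=\mathrm M_1(\mathsf C,\varepsilon/(60k))$. Then, with a universal implied constant,

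$$\mathrm M_{k,q}(\mathsf C,\varepsilon)=O\!\Big(kM\big(2^q+\min\{M,n\}\log(k/\varepsilon)\big)\Big).$$

*Proof.* Take all one-use tests as base tests, with $\gamma=\varepsilon/(60k)$. Let $\Psi$ be a net for $Q$ as in (2), so that $\log|\Psi|=O(2^q)$. We verify the hypothesis of Lemma 7 for a subclass $\mathsf V$ and a test $x$.

For a history $h$ of length less than $k$, let $\Phi^{\mathcal N}_{h,a}$ be the completely positive map on $Q$ that describes the next step with outcome $a$. Its sum over $a$ preserves the trace. For any unit vector $\psi$ and any effects $G_a$, the quantity

$$\sum_a\mathrm{Tr}\big[G_a\Phi^{\mathcal N}_{h,a}(|\psi\rangle\langle\psi|)\big]\tag{4}$$

is the passing probability of a one-use test: prepare $\psi$, run the step, and measure $\{G_a,\mathbb 1-G_a\}$.

*Step 1: a prior on histories.* Let $\theta=\max\{\eta/|\Psi|,\ \gamma2^{-q-2n}\}$, with $\eta$ from Lemma 8. We claim that each $h$ admits a distribution $\mu_h$ on outcomes such that, for all $\mathcal N\in\mathsf C$ and all states $\rho$,

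$$\mu_h(S)\le\theta\quad\Longrightarrow\quad\sum_{a\in S}\mathrm{Tr}\,\Phi^{\mathcal N}_{h,a}(\rho)\le12\gamma.\tag{5}$$

Suppose first that $\theta=\eta/|\Psi|$. For each $\psi\in\Psi$, apply Lemma 8 to the outcome distributions obtained from the memory state $\psi$. Let $\mu_h$ be the average of the resulting reference distributions. If $\mu_h(S)\le\theta$, each of them gives $S$ mass at most $\eta$. The effect $\sum_{a\in S}(\Phi^{\mathcal N}_{h,a})^\dagger(\mathbb 1)$ then has expectation at most $6\gamma$ on all of $\Psi$, and (2) gives (5).

Otherwise, let $\mathcal D$ be the channel that always outputs the maximally mixed state, and set $\mu_h(a)=\mathrm{Tr}\,\Phi^{\mathcal D}_{h,a}(\mathbb 1/2^q)$. The channel $\mathcal D$ equals $\mathcal N$ followed by a uniformly random Heisenberg–Weyl unitary. Hence, $4^n\mathcal D-\mathcal N$ is completely positive. Since $\rho\le\mathbb 1$, we obtain $\mathrm{Tr}\,\Phi^{\mathcal N}_{h,a}(\rho)\le2^{q+2n}\mu_h(a)$, which again gives (5).

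Let $\mu$ be the distribution on complete histories whose transition probabilities are the $\mu_h$.

*Step 2: the prediction.* We define effects $G_h$ on $Q$ by backward induction. For a complete history, set $G_h=\mathbb 1$ if it passes and $G_h=0$ otherwise. For a shorter history, consider the effects

$$H_h^{\mathcal N}=\sum_a(\Phi^{\mathcal N}_{h,a})^\dagger(G_{ha}).$$

By (4), there are one-use tests $x_{h,\psi}$, independent of $\mathcal N$, with $f_{\mathcal N}(x_{h,\psi})=\langle\psi|H_h^{\mathcal N}|\psi\rangle$. Call $h$ *good for* $\mathcal N$ if

$$|f_{\mathcal N}(x_{h,\psi})-y_0(\mathsf V,x_{h,\psi})|\le2\gamma\quad\text{for all }\psi\in\Psi,$$

and *bad* otherwise. If $h$ is good for some $\mathcal N'\in\mathsf V$, choose one such channel and set $G_h=H_h^{\mathcal N'}$. If there is none, set $G_h=0$. The triangle inequality and (2) give

$$\|G_h-H_h^{\mathcal N}\|\le8\gamma\quad\text{whenever $h$ is good for }\mathcal N\in\mathsf V.\tag{6}$$

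We predict $y(\mathsf V,x)=\mathrm{Tr}[G_\varnothing\rho_\varnothing]$, where $\rho_\varnothing$ is the initial memory state.

*Step 3: locating an error.* Fix $\mathcal N\in\mathsf V$, and let $P$ be the law of the history under $\mathcal N$. Let $\rho_h$ be the unnormalized memory state after $h$, so that $\mathrm{Tr}\,\rho_h=P(h)$. Define

$$e(h)=\mathrm{Tr}[G_h\rho_h]-P(h\text{ occurs and the test passes}).$$

This vanishes on complete histories, and $|e(h)|\le P(h)$ always holds. Since $\mathrm{Tr}[H_h^{\mathcal N}\rho_h]=\sum_a\mathrm{Tr}[G_{ha}\rho_{ha}]$, inequality (6) shows that every good $h$ satisfies

$$|e(h)|\le8\gamma P(h)+\sum_a|e(ha)|.$$

Iterate this from the empty history, stopping each branch at its first bad history. Let $\mathsf B$ be the set of complete histories that have a bad proper prefix. We obtain

$$|y(\mathsf V,x)-f_{\mathcal N}(x)|\le8k\gamma+P(\mathsf B).\tag{7}$$

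*Step 4: guessing the location.* For $P(h)>0$, let $S_h=\{a:\mu_h(a)<\theta P(a|h)\}$. Then $\mu_h(S_h)\le\theta$, so (5) gives $P(S_h|h)\le12\gamma$. Consequently, $\mu\ge\theta^kP$ on all complete histories outside a set of $P$-probability at most $12k\gamma$. If the left-hand side of (7) exceeds $2\varepsilon/3$, it follows that

$$\mu(\mathsf B)\ge\theta^k(2\varepsilon/3-20k\gamma)=\theta^k\varepsilon/3 .$$

Draw a complete history from $\mu$. Then choose one of its $k$ proper prefixes $h$, a vector $\psi\in\Psi$ and a point $b\in\Gamma$ uniformly at random. Set $\mathsf V'=\mathsf V[x_{h,\psi},b]$. This random choice does not depend on $\mathcal N$. By Lemma 6, it satisfies the hypothesis of Lemma 7 with

$$\beta=\frac{\theta^k\varepsilon}{3k|\Psi||\Gamma|}.$$

If $M=0$, Lemma 7 gives zero mistakes. Otherwise, $\log(1/\theta)=O(2^q+\min\{M,n\}\log(1/\gamma))$, and Lemma 7 gives the claimed bound. ∎

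Taking $q=0$ gives the following consequence.

**Corollary 10 (Classical channels).** Every class of classical channels satisfies

$$\mathrm M_k(\mathsf C,\varepsilon)=O\big(k\,\mathrm M_1(\mathsf C,\varepsilon/(60k))^2\log(k/\varepsilon)\big).$$

### 3.3 Mistake bound for direct sums

To obtain examples for every value of $M$, we combine independent copies of a class. Let $\mathsf C^{\oplus J}$ consist of the channels that measure an additional input $j\in\{1,\dots,J\}$ and apply $\mathcal N_j$ to the remaining input. The channels $\mathcal N_1,\dots,\mathcal N_J\in\mathsf C$ are arbitrary. If $\mathsf C$ shatters $\kappa$ tests, then $\mathsf C^{\oplus J}$ shatters $J\kappa$ tests with the same memory and number of uses.

**Lemma 11 (Direct sums).** Let $\mathsf Y$ be a set of one-use tests. Suppose that every one-use test, viewed as a function on $\mathsf C$, is a finite convex combination of tests in $\mathsf Y$. Then

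$$\mathrm M_1(\mathsf C^{\oplus J},\varepsilon)\le3J\,\mathrm M(\mathsf C,\mathsf Y,\varepsilon/6)\log(72/\varepsilon^2).$$

*Proof.* Let $\gamma=\varepsilon/6$. As base tests, take the tests in $\mathsf Y$ applied to a single summand. By Lemma 5(c), their mistake bound is at most $J\,\mathrm M(\mathsf C,\mathsf Y,\gamma)$.

Conditioning on the measured index writes any one-use test $x$ as a convex combination $\sum_i\lambda_ix_i$ of base tests. Set $y(\mathsf V,x)=\sum_i\lambda_iy_0(\mathsf V,x_i)$. If this prediction has error greater than $2\varepsilon/3=4\gamma$, the indices with error greater than $2\gamma$ have $\lambda$-mass at least $2\gamma$. Draw $i$ from $\lambda$ and $b$ uniformly from $\Gamma$, and set $\mathsf V'=\mathsf V[x_i,b]$. By Lemma 6, Lemma 7 applies with $\beta=\gamma^2$. ∎

## 4 Mistake lower bounds

### 4.1 Mistake lower bounds for two-outcome measurements

We start with a large family of observables such that no state is strongly correlated with many of them.

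**Lemma 12 (Random observables).** Let $m\ge2$ be even and let $\kappa\ge1$. There are real symmetric $m\times m$ matrices $O_z$, $z\in\{0,1\}^\kappa$, with $O_z^2=\mathbb 1$, such that every set $S$ of $s$ strings and all signs $\sigma_z$ satisfy

$$\Big\|\sum_{z\in S}\sigma_zO_z\Big\|\le6\sqrt s+7s\sqrt{\kappa/m}.$$

*Proof.* Let $W_z$ be independent Haar-random orthogonal matrices of size $m/2$, and set

$$O_z=|0\rangle\langle1|\otimes W_z+|1\rangle\langle0|\otimes W_z^{\mathsf T}.$$

The norm in question equals $\|\sum_{z\in S}\sigma_zW_z\|$. For unit vectors $u,v$, the symmetric variable $\langle u,W_zv\rangle$ has $2j$-th moment at most $(2j-1)!!\,(2/m)^j$. Hence $\mathbb E e^{\lambda\langle u,W_zv\rangle}\le e^{\lambda^2/m}$, and

$$\Pr\Big[\sum_{z\in S}\sigma_z\langle u,W_zv\rangle>t\Big]\le e^{-mt^2/(4s)}.$$

For $t^2=9s+12\kappa s^2/m$, the right-hand side is $e^{-9m/4-3\kappa s}$. There are at most $9^m$ pairs $u,v$ from a $1/4$-net, and at most $4^{\kappa s}$ signed sets of size $s$. The total failure probability is therefore at most $\sum_{s\ge1}e^{-1.6s}<1$. If no failure occurs, every norm is at most $2t$, which gives the claim. ∎

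Let $m=2^q$ with $q\ge1$, and set $z_0=0$. The channel $\mathcal N_z$ acts on $\mathbb C^{\kappa+1}\otimes\mathbb C^m$. It measures an index $i\in\{0,\dots,\kappa\}$ on the first factor and $O_z$ on the second. On obtaining the eigenvalue $(-1)^a$, it outputs the bit $a\oplus z_i$. Let $\mathsf{MEAS}_{q,\kappa}=\{\mathcal N_z\}_z$.

**Proposition 13 (The cost of quantum memory).** The class $\mathsf{MEAS}_{q,\kappa}$ shatters $\kappa$ parallel two-use tests with $q$ qubits of memory. If $\varepsilon\ge12\sqrt{\kappa/2^q}$, then

$$\mathrm M_1(\mathsf{MEAS}_{q,\kappa},\varepsilon)\le8+2\log(1/\varepsilon).$$

*Proof.* Prepare $m^{-1/2}\sum_u|u,u\rangle$. Send one half into the channel with index $0$, and the other half with index $i$. Since $O_z^{\mathsf T}=O_z$, the two measurements of $O_z$ agree. The XOR of the outputs is therefore $z_i$. If the uses are made in succession, only the second half of the state needs to be stored.

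Now let $x$ be a one-use test with state $\rho$ and effect $E$. Let $\rho_i$ be the diagonal block of $\rho$ for index $i$. Let $E_0,E_1$ be the diagonal blocks of $E$ for the two output bits. The Hermitian operators

$$X_i=\mathrm{Tr}_R[((E_0-E_1)\otimes\mathbb 1)\rho_i]$$

satisfy $\sum_i\|X_i\|_1\le1$. Expanding the projectors $(\mathbb 1\pm O_z)/2$ gives

$$f_z(x)=c(x)+g_z(x),\qquad g_z(x)=\tfrac12\sum_i(-1)^{z_i}\mathrm{Tr}[X_iO_z],$$

where $c(x)$ is the passing probability for a channel that outputs a fair coin.

Apply Lemma 12 separately for each $i$, with the signs of $\mathrm{Tr}[X_iO_z]$. For every set $S$ of size $s$, this gives

$$\sum_{z\in S}|g_z(x)|\le3\sqrt s+s\tau,\qquad\tau=4\sqrt{\kappa/m}.$$

Consequently,

$$\text{the $s$-th largest of the numbers }|g_z(x)|\text{ is at most }3/\sqrt s+\tau.\tag{8}$$

If $\tau\le\varepsilon/3$, fewer than $81/\varepsilon^2$ of these numbers exceed $2\varepsilon/3$. Lemma 5(b) completes the proof. ∎

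For the next statement, let $\ell$ be convex and $L$-Lipschitz, and allow arbitrary feedback $b_t\in[0,1]$. The *regret* after $T$ rounds is

$$\sum_{t=1}^T\ell(y_t-b_t)-\min_z\sum_{t=1}^T\ell(f_z(x_t)-b_t).$$

**Theorem 14 (No dimension-free bound).** For every $n$ divisible by $3$, there is a class $\mathsf C$ of two-outcome measurements on $n$ qubits such that, for all $\varepsilon\in(0,1/2)$,

$$\mathrm M_1(\mathsf C,\varepsilon)\le144/\varepsilon^2,\qquad\mathrm M_2(\mathsf C,\varepsilon)\ge2^{n/3}-1.$$

Against one-use tests, the class can be learned with regret $O(L\sqrt T)$, with a universal implied constant.

*Proof.* Take $\mathsf C=\mathsf{MEAS}_{q,\kappa}$ with $q=2n/3$ and $\kappa=2^{n/3}-1$, so that $\kappa^2\le m$. Proposition 13 and Lemma 5(d) give the lower bound. For $\varepsilon\ge12/\sqrt\kappa$, Proposition 13 also gives the upper bound. For smaller $\varepsilon$, Lemma 5(a) gives $\mathrm M_1\le\kappa<144/\varepsilon^2$.

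For the regret, we use the sequential Rademacher bound of Ref. [9]. It states that the minimax regret is at most

$$2L\,\sup\,\mathbb E\max_z\sum_{t=1}^T\sigma_tf_z(x_t).$$

Here, the $\sigma_t$ are independent uniform signs, and the supremum is over rules that choose $x_t$ as a function of $\sigma_1,\dots,\sigma_{t-1}$.

The terms $\sigma_tc(x_t)$ have mean zero and do not depend on $z$. Write $g_z=g_z'+g_z''$, where $g''_z$ is $g_z$ clipped to $[-\tau,\tau]$. The Azuma–Hoeffding bound for the maximum of $2^\kappa$ martingales gives

$$\mathbb E\max_z\sum_t\sigma_tg''_z(x_t)\le\tau\sqrt{2\kappa T}=O(\sqrt T).$$

By (8), $\sum_zg'_z(x)^4\le81\sum_{s\ge1}s^{-2}$ for every $x$. Burkholder's inequality, with a universal constant $C$, and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_z\Big(\sum_t\sigma_tg'_z(x_t)\Big)^4\le C\,\mathbb E\sum_z\Big(\sum_tg'_z(x_t)^2\Big)^2\le CT\,\mathbb E\sum_t\sum_zg'_z(x_t)^4=O(T^2).$$

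By Jensen's inequality, $g'$ also contributes $O(\sqrt T)$ to the expected maximum. ∎

### 4.2 Mistake lower bounds for classical channels, and optimality

We next show that the square in Corollary 10 is necessary. Our channel issues a random ticket for any index $i$, and it reveals $z_i$ only when shown a valid ticket.

**Proposition 15 (The cost of classical memory).** For every $\delta\in(0,1/2)$ and every sufficiently large integer $l$, there is a class $\mathsf C$ of classical channels on at most $2l$ bits that shatters $l^2$ two-use tests and satisfies

$$\mathrm M(\mathsf C,\mathsf Y,\delta)\le7l+2.$$

Here, $\mathsf Y$ consists of the tests that send a fixed input symbol and pass with probability $\phi(\text{output})$, for an arbitrary $[0,1]$-valued function $\phi$.

*Proof.* Let $\kappa=l^2$, $Y=l^3$ and $s=4^l$. Choose independent uniform tags $\chi(z,i,u)\in\{0,1\}^l$ for $z\in\{0,1\}^\kappa$, $i\in[\kappa]$ and $u\in[Y]$. The channel $\mathcal N_z$ has two kinds of input.

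- On input $i$, it outputs the ticket $(u,\chi(z,i,u))$ for a uniformly random $u$.
- On input $(i,u,v)$, it outputs $z_i$ if $v=\chi(z,i,u)$, and $0$ otherwise.

Take $l$ large enough that $l^5\le2^{l/2}$. Both alphabets then have size at most $4^l$. Requesting a ticket for $i$ and presenting it returns $z_i$, so the class shatters $\kappa$ two-use tests.

We claim that two properties hold with probability tending to one as $l$ grows.

(i) For $z\ne z'$, the tags $\chi(z,i,u)$ and $\chi(z',i,u)$ agree on fewer than $5l$ pairs $(i,u)$.

(ii) For every $i$, every $[0,1]$-valued $\phi$ on $[Y]\times\{0,1\}^l$, and every set $S$ of $s$ strings,

$$\frac1{sY}\sum_{z\in S}\sum_u\phi(u,\chi(z,i,u))\le\bar\phi+\delta/2,$$

where $\bar\phi$ is the uniform average of $\phi$.

Property (i) fails with probability at most $4^\kappa(l^52^{-l})^{5l}\le2^{-l^2/2}$. For (ii), it suffices by convexity to consider $\{0,1\}$-valued $\phi$. By Hoeffding's inequality, each choice of $(i,\phi,S)$ fails with probability at most $e^{-\delta^2sY/2}$. The number of choices is at most $\kappa2^{Y2^l+\kappa s}=e^{o(sY)}$. This proves the claim. Fix tags with both properties.

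For inputs of the first kind, apply (ii) to $\phi$ and $1-\phi$. Fewer than $2s$ channels deviate from $\bar\phi$ by more than $\delta/2$. Lemma 5(b) therefore gives at most $2l+2$ mistakes.

For inputs of the second kind, predict $\phi(1)$ if a mistake has already occurred on this input, and $\phi(0)$ otherwise. Each mistake reveals a new input with output $1$, and hence the tag of a new pair $(i,u)$. By (i), $5l$ such tags determine $z$, after which the learner predicts exactly. Lemma 5(c) combines the two bounds. ∎

**Theorem 16 (Optimality of the upper bound).** For every $\varepsilon\in(0,1/2)$, there is an $n_0$ with the following property. For all integers $M\ge1$, $q\ge0$ and $n\ge2q+2\log M+n_0$, some class $\mathsf C$ on at most $n$ qubits satisfies

$$\mathrm M_1(\mathsf C,\varepsilon)=O(M),\qquad\mathrm M_{2,q}(\mathsf C,\varepsilon')=\Omega\big(M(2^q+\min\{M,n\})\big)\quad\text{for all }\varepsilon'<1/2.$$

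The implied constants depend only on $\varepsilon$. For $q=0$, the channels are classical.

*Proof.* Let $\delta=\varepsilon/6$. Choose $l_0$ such that Proposition 15 holds for all $l\ge l_0$, and set $n_0=4l_0$.

For the first class, take

$$l=\max\{l_0,\min\{M,\lfloor n/4\rfloor\}\},\qquad J=\lceil M/l\rceil,$$

and form the $J$-fold direct sum of the class in Proposition 15. Its dimensions are at most $M4^l\le2^n$. Every one-use test of a classical channel is a convex combination of tests in $\mathsf Y$, so Lemma 11 gives $\mathrm M_1=O(Jl)=O(M)$. The class shatters $Jl^2\ge Ml=\Omega(M\min\{M,n\})$ two-use tests without quantum memory.

For the second class, let $\kappa=\lfloor\delta^22^q/144\rfloor$. If $\kappa=0$, then $2^q=O(1)$ and the first class suffices. Otherwise, take $\mathsf{MEAS}_{q,\kappa}^{\oplus M}$, whose dimensions are at most $M4^q\le2^n$. Proposition 13 and Lemma 11, with $\mathsf Y$ the set of all one-use tests, give $\mathrm M_1=O(M)$. The class shatters $M\kappa=\Omega(M2^q)$ two-use tests with $q$ qubits of memory.

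Choose whichever class shatters more tests, and apply Lemma 5(d). ∎

Applying Theorem 16 at accuracy $\varepsilon/(60k)$ shows that Theorem 9 is tight for every fixed $k\ge2$ and $\varepsilon$.

### 4.3 Mistake lower bounds for unitary channels

For tuples of unitaries, let $\mathrm{dist}(V,V')^2=\sum_j\|V_j-V'_j\|_2^2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We use the concentration inequality of Meckes and Meckes [22, Corollary 17]. If $F$ is a $\Lambda$-Lipschitz function of any finite number of independent Haar unitaries in $\mathbb U(m)$, then

$$\Pr[|F-\mathbb EF|\ge t]\le2e^{-mt^2/(12\Lambda^2)}.\tag{9}$$

**Lemma 17 (Random keys).** Let $\mathcal N_{z,V}$, for $z\in\{0,1\}^\kappa$ and $V\in\mathbb U(m)^p$, be channels on at most $n$ qubits. Assume that

(i) $\frac12\|\mathcal N_{z,V}-\mathcal N_{z,V'}\|_\diamond\le\sqrt2\,\mathrm{dist}(V,V')$;

(ii) the Haar average $\bar C=\mathbb E_V\,C(\mathcal N_{z,V})^{\otimes k}$ does not depend on $z$.

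Suppose that $1\le\kappa\le\varepsilon^2m/(1024k^2)$, and draw an independent Haar tuple $V^{(z)}$ for each $z$. With probability at least $3/4$, the class $\mathsf C=\{\mathcal N_{z,V^{(z)}}\}_z$ satisfies $\mathrm M_k(\mathsf C,\varepsilon')\le4kn+2$ for all $\varepsilon'\in[\varepsilon,1/2)$.

*Proof.* The operators $E_x$ in (1) span a real vector space of dimension at most $s=2^{4kn}$. Their closed symmetric convex hull is the unit ball of a norm on this space. Choose a maximal $1/2$-separated set $\mathsf X'$ of tests in that norm. Comparing volumes gives $|\mathsf X'|\le5^s$. Each $E_x$ differs from some $E_{x'}$, $x'\in\mathsf X'$, by half of an element of the unit ball. Hence, every Hermitian $\Delta$ satisfies

$$\sup_x|\mathrm{Tr}[E_x\Delta]|\le2\max_{x\in\mathsf X'}|\mathrm{Tr}[E_x\Delta]|.\tag{10}$$

For a set $S$ of $s$ strings, let

$$\Delta_S=\frac1s\sum_{z\in S}C(\mathcal N_{z,V^{(z)}})^{\otimes k}-\bar C.$$

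By (ii), $\mathrm{Tr}[E_x\Delta_S]$ has mean zero. By (1), (i) and the Cauchy–Schwarz inequality, it is a $k\sqrt{2/s}$-Lipschitz function of the keys. Thus, (9) gives

$$\Pr\big[|\mathrm{Tr}[E_x\Delta_S]|\ge\varepsilon/3\big]\le2e^{-\varepsilon^2ms/(216k^2)}\le2e^{-4.7\kappa s}.$$

A union bound over $x\in\mathsf X'$ and $S$ gives total failure probability at most $2\cdot5^s2^{\kappa s}e^{-4.7\kappa s}<1/4$.

If no failure occurs, (10) gives $|\mathrm{Tr}[E_x\Delta_S]|\le2\varepsilon/3$ for every test $x$ and every $S$. Set $c(x)=\mathrm{Tr}[E_x\bar C]$. Then fewer than $s$ strings have $f_z(x)>c(x)+2\varepsilon/3$, and fewer than $s$ have $f_z(x)<c(x)-2\varepsilon/3$. Lemma 5(b) gives the bound $1+\log(2s)=4kn+2$. ∎

It remains to hide a string from $k$ uses while exposing it to $k+1$ uses. We combine Kilian's randomization of group products [23] with a cyclic clock.

**Theorem 18 (One more use).** Let $k\ge1$ and $\varepsilon\in(0,1/2)$, and suppose that

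$$\kappa=\big\lfloor\varepsilon^22^{n-12}/k^3\big\rfloor\ge1.$$

There is a class $\mathsf C$ of $n$-qubit unitary channels such that

$$\mathrm M_k(\mathsf C,\varepsilon')\le4kn+2\ \text{ for }\varepsilon'\in[\varepsilon,1/2),\qquad\mathrm M_{k+1,n}(\mathsf C,\varepsilon')\ge\kappa\ \text{ for }\varepsilon'\in(0,1/2).$$

*Proof.* Let $m=\lfloor2^n/(k+1)\rfloor\ge2^n/(4k)$. Then $\kappa\le\varepsilon^2m/(1024k^2)$, and in particular $2\kappa\le m$. Let $\Pi_z$ be the permutation matrix on $\mathbb C^m$ that exchanges $|2i-1\rangle$ and $|2i\rangle$ exactly when $z_i=1$.

For $V=(V_1,\dots,V_k)\in\mathbb U(m)^k$, set $V_0=\mathbb 1$ and $V_{k+1}=\Pi_z$. Define $U_j=V_{j+1}V_j^\dagger$ for $0\le j\le k$. Let $\mathcal N_{z,V}$ be conjugation by

$$U_{z,V}=\Big(\sum_{j=0}^k|j+1\bmod(k+1)\rangle\langle j|\otimes U_j\Big)\oplus\mathbb 1,$$

where the last summand pads the dimension to $2^n$.

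Since $U_k\cdots U_0=\Pi_z$, we have $U_{z,V}^{k+1}|0,2i\rangle=|0,2i-z_i\rangle$. For any choice of keys, the class therefore shatters $\kappa$ tests with $k+1$ uses and $n$ qubits of memory. This proves the lower bound.

For the upper bound, we check the assumptions of Lemma 17. Assumption (i) follows from

$$\tfrac12\|\mathcal N_{z,V}-\mathcal N_{z,V'}\|_\diamond\le\max_j\|U_j-U_j'\|\le\max_j\big(\|V_{j+1}-V'_{j+1}\|+\|V_j-V_j'\|\big)\le\sqrt2\,\mathrm{dist}(V,V').$$

For (ii), each entry of $C(\mathcal N_{z,V})^{\otimes k}$ is a product of $k$ entries of $U_{z,V}$ and $k$ conjugated entries. Suppose that it contains $a_j$ entries of $U_j$ and $b_j$ conjugated entries of $U_j$. All its other factors are constants.

For $1\le j\le k$, multiplying $V_j$ by a phase $\omega$ multiplies $U_{j-1}$ by $\omega$ and $U_j$ by $\bar\omega$. By Haar invariance, the average vanishes for every $z$ unless $a_j-b_j$ takes the same value for all $j\in\{0,\dots,k\}$.

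Since $\sum_ja_j\le k$, some $a_j$ is zero, so this common value is at most zero. Since $\sum_jb_j\le k$, it is also at least zero. Thus, $a_j=b_j$ for all $j$, and some block $U_{j_0}$ does not occur in the product at all.

The other $k$ blocks are independent Haar unitaries, whatever $z$ is. For $U_0,\dots,U_{j_0-1}$, this follows by revealing $V_1,\dots,V_{j_0}$ in increasing order. For $U_k,\dots,U_{j_0+1}$, it follows by revealing $V_k,\dots,V_{j_0+1}$ in decreasing order. Hence, the average does not depend on $z$, and Lemma 17 applies. ∎

A single class can also be easy at all accuracies. Take $\varepsilon=2^{-n/4}$, and use Lemma 5(a) for $\varepsilon'<\varepsilon$. Then $\mathrm M_k(\mathsf C,\varepsilon')\le4kn+2+(\varepsilon')^{-2}$ for every $\varepsilon'$, while $k+1$ uses force $\lfloor2^{n/2-12}/k^3\rfloor$ mistakes.

**Remark 19 (Two further separations).** Take $m=2^n$, $p=1$ and $\kappa=\lfloor\varepsilon^22^{n-10}/k^2\rfloor\ge1$ in Lemma 17.

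First, the unitary families $V$ and $\Pi_zV^\dagger$ both satisfy its assumptions, since both are Haar distributed. With probability at least $1/2$, the same keys work for both. This gives two classes of unitaries, each with $\mathrm M_k\le4kn+2$. Their pairwise products include every $\Pi_z$, so the class of products has $\mathrm M_1\ge\kappa$.

Second, let $k=1$, and let $\mathcal N_{z,V}$ measure an index $i\in\{0,\dots,\kappa\}$ and prepare $V|z_i\rangle$, where $z_0=0$. The average output is maximally mixed, so Lemma 17 gives $\mathrm M_1\le4n+2$. A swap test on the outputs for inputs $0$ and $i$ passes with probability $1-z_i/2$. Two uses therefore force $\kappa$ mistakes at any accuracy below $1/4$, without entangled inputs or feedback between the uses.
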